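# How SGD Overfits Benignly in Linear Networks: Exact Implicit Bias, Sharpening and Double Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known results on benign overfitting in linear networks describe the endpoint of gradient flow. The sharpness of that endpoint diverges in the regime where overfitting is benign, so it is unstable for stochastic gradient descent (SGD) unless the step size is extremely small. We determine what SGD does instead. We consider balanced linear networks of any depth and width, features with a high-variance head and a long tail, and a polynomial range of step sizes. We prove that multi-pass minibatch SGD converges, identify the interpolant that it selects, and show that its excess risk vanishes. We also obtain the exact limits of the training error, sharpness and excess risk, uniformly over the infinite run. These limits do not depend on the step size, initialization, width or depth. The sharpness rises as an explicit function of the training error and stops strictly below the stability threshold. The risk shows epoch-wise double descent, with a peak that does not shrink with the step size.

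## 1 Introduction

A predictor overfits benignly when it fits noisy labels exactly and still has small excess risk. For the minimum-norm interpolant $\bar\theta$ in linear regression, this occurs when a long tail of low-variance directions absorbs the noise [BLLT20, TB23].

Chatterji, Long and Bartlett [CLB22] extended this theory to balanced two-layer linear networks, using the implicit bias of gradient flow found by Azulay et al. [Azu+21]. Deeper networks are treated in [CL23]. For two layers, the limit of the flow has the form
$$\bar\theta+\alpha^\star P_0w_0,\qquad \alpha^\star\asymp\Big(\frac{\sigma^2n}{\sum_{j>k}\lambda_j}\Big)^{1/4}.$$
Here $P_0$ projects onto the null space of the data, $w_0$ is determined by the initialization, $\sigma^2$ is the noise variance, and the sum is over the tail of the spectrum of the covariance $\Sigma$.

Up to a constant, $\alpha^\star$ is the norm of the outer layer. The Hessian of the loss therefore has an eigenvalue of order $\lambda_1(\alpha^\star)^2$, which diverges under the conditions used in [CLB22] to make the risk vanish. Even a step size far below the stability limit at initialization can be too large to reach this solution.

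We solve the dynamics of SGD in this regime. The answer is simplest for a small batch size $B$. Let $\eta$ be the step size, let $\tau$ be the fraction of $\operatorname{Tr}\Sigma$ in the tail, and let $s$ be $\eta/B$ times the trace of the Hessian. After a short transient, at all times and up to $o(1)$,
$$\frac{\text{training error}}{\sigma^2}=1-\frac{(1-\tau)s}{2}\Big(1-\frac{(1+\tau)s}{2}\Big)^{-\frac{\tau}{1+\tau}},\qquad \text{excess risk}=\frac{(1-\tau)s}{2}\times\text{training error}.\tag{1}$$
The variable $s$ follows an explicit differential equation from $0$ to the value $s_\infty\in(1,2)$ at which the training error vanishes. The factor $\alpha^\star$ is replaced by $\sqrt{s_\infty B/(\eta\operatorname{Tr}\Sigma)}$. Our theorem also covers large batches, for which the top Hessian eigenvalue approaches $2/\eta$.

The growth of sharpness during training was documented in [Coh+21]. The self-stabilization theory of [DNL23] and its extension to SGD in [LKK26] take this growth as an assumption. Stability arguments give upper bounds on the final sharpness [WS23, AP24]. In the experiments of Agarwala and Pennington [AP24], the final stability ratio is nearly constant, and below one, over a wide range of step sizes.

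For linear networks, [MC24, YSY25] bound the sharpness reached by gradient flow, and [YSY25, Xu+26] study the effect of gradient noise. SGD on diagonal networks is analyzed in [Eve+23, Gar+26], and multi-pass SGD on one-layer models in [Paq+21, Zou+22]. To our knowledge, no earlier result gives the exact course of SGD on a fully connected linear network from initialization to the interpolation of noisy labels, outside the gradient flow regime.

Epoch-wise double descent [Nak+20] has been explained through features that are learned at different speeds [HY21, SL21]. The mechanism in (1) is different. Memorizing the noise enlarges the outer layers, which amplifies the gradient noise in the high-variance directions. That noise disappears at interpolation.

Our proof separates three time scales: the head of the first layer is fast, the outer layers are intermediate, and the tail is slow. The head obeys a Volterra equation of the kind introduced in [Paq+21]. The outer layers are controlled through an imbalance between layers, as in [YSY25], but restricted to the head. With a suitable clock, this restriction lets us follow the escape from the initial plateau. Since samples are reused, we must also show that no single residual becomes large. A Lyapunov function then extends the analysis to infinite time.

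Section 2 gives the setting and Section 3 the results, which are proved in Sections 4 and 5. Section 6 discusses their limits.

## 2 Preliminaries

### 2.1 Notation

Write $\langle f,f'\rangle_A=f^\top Af'$ and $\|f\|_A^2=\langle f,f\rangle_A$. An unmarked norm is Euclidean for vectors and the operator norm for matrices. The vectors $f_{1:k}$ and $f_{k+1:p}$ keep the indicated coordinates of $f$. Limits are as $n\to\infty$, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive constants that do not depend on $n$.

For a process $f_t$, we drop the index and write $f^+=f_{t+1}$ and $\Delta f=f^+-f$. For an interval $\mathcal I=[t_1,t_2)$ of steps, $\Delta_{\mathcal I}f=f_{t_2}-f_{t_1}$. Expectation given the data and the first $t$ batches is $\mathbb E_t$.

### 2.2 The setting

The data are $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ for $i\le n$, with design matrix $X$. Let $M=X^\top X/n$, let $\bar\theta$ be the minimum-norm interpolant, and let $P_0$ project onto the null space of $X$.

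A network of fixed depth $L\ge2$ and arbitrary widths computes $\theta^\top x=W_L\cdots W_1x$. Its residuals are $r_i=y_i-\theta^\top x_i$, and its training error is $Q=\frac1n\sum_ir_i^2$. Let $\mathcal H$ be the Hessian of $Q/2$ in all the weights. We run SGD on $Q/2$ with constant step size $\eta$. Each batch $\mathcal B_t$ consists of $B$ independent uniform draws from $\{1,\dots,n\}$. An epoch is $n/B$ steps.

As in [CLB22], the initialization is balanced: $W_{l+1}^\top W_{l+1}=W_lW_l^\top$. Hence there are unit vectors $o_l$, with $o_L=1$, such that $W_1=o_1w^\top$ and $W_l=a\,o_lo_{l-1}^\top$ for $l\ge2$, where $a_0=\|w_0\|$. SGD preserves this form, although it does not preserve $a=\|w\|$. Thus $\theta=bw$ with $b=a^{L-1}$, and $w_0=\theta_0/\|\theta_0\|^{1-1/L}$.

Let $\Sigma=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_p)$, and define
$$d=\operatorname{Tr}\Sigma,\qquad N=\frac nd,\qquad \mu=\frac Bd,\qquad h=\frac{\eta d}{B}.$$
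We make the following assumptions, with fixed $\delta,\sigma,\alpha>0$.

- **(A.1)** The samples are i.i.d. The vector $\Sigma^{-1/2}x$ has independent, centered, unit-variance, $C$-sub-Gaussian coordinates. Given $x$, the noise $y-x^\top\theta^\star$ is centered and $C$-sub-Gaussian with variance $\sigma^2$.
- **(A.2)** We have $\lambda_1=1$ and $n^\delta\le d\le n^{1-\delta}$. For some $k=k_n$, $\lambda_k\ge c$ and $\lambda_{k+1}\le n^{-\delta}N^{-2}$. The tail fraction $\tau_n=\sum_{j>k}\lambda_j/d$ tends to $\tau\in(0,1)$. The measure $\nu_n$ that puts mass $\lambda_j/d$ at $\lambda_j$, for $j\le k$, tends weakly to $\nu$.
- **(A.3)** The vectors $\theta^\star,\theta_0$ are deterministic with norms at most $C$. Also $\|\theta^\star_{1:k}\|\ge c$ and $\|(\theta_0)_{k+1:p}\|\ge c$.
- **(A.4)** The step size satisfies $h=N^{-\alpha+o(1)}$, with $\frac1{2L}<\alpha<1-\frac1L$.
- **(A.5)** We have $\mu\to\mu_*\in[0,\infty)$. For
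$$\psi(s)=\int\frac{\nu(d\lambda)}{2-\mu_*s\lambda},$$
there is $s_\dagger>0$ with $\mu_*s_\dagger<2$ and $s_\dagger(\psi(s_\dagger)+\tau)=1$.

A uniformly random unit vector $\theta_0$ satisfies (A.3) w.h.p. The point $s_\dagger$ exists whenever $\mu_*\le1$, because $\psi\ge(1-\tau)/2$. It exists for every $\mu_*$ if $\lambda_1=\dots=\lambda_k$. The excess risk is $\mathsf{Risk}(\theta)=\|\theta-\theta^\star\|_\Sigma^2$.

**Definition 2.1.** Let $m$ solve the linear equation
$$\big(1-\tau s-s\psi(s)\big)\,m'=\frac\tau2\,m+\psi'(s)(1-sm),\qquad m(0)=\frac{1-\tau}2,\tag{2}$$
on $[0,s_\dagger)$. Put $q(s)=1-s\,m(s)$, and let $s_\infty$ be the first zero of $q$. Let $S:\mathbb R\to(0,s_\infty)$ solve
$$\dot S=\frac{2\tau S\,q(S)}{m(S)+2S\,m'(S)},\qquad q(S(0))=\tfrac12.\tag{3}$$

As long as $q\ge0$, equation (2) gives $m'\ge cm/(s_\dagger-s)$. If this lasted until $s_\dagger$, then $m$ would diverge, contradicting $q\ge0$. Hence $s_\infty<s_\dagger$, and $q'<0$ on $[0,s_\infty]$. The function $S$ increases from $0$ to $s_\infty$.

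## 3 Main results

Let $t_0=\lceil\eta^{-1}\log^2n\rceil$, and let $t_*$ be the first step at which $Q_t\le\sigma^2/2$.

**Theorem 3.1.** *Under (A.1)–(A.5), the following hold w.h.p.*

*(i) The weights converge. The limiting predictor interpolates the data and equals*
$$\hat\theta=\bar\theta+(1+o(1))\sqrt{\frac{s_\infty B}{\eta\operatorname{Tr}\Sigma}}\;P_0w_0 .$$
*It satisfies $\mathsf{Risk}(\hat\theta)=o(1)$.*

*(ii) Let $S_t=S\big((t-t_*)B/n\big)$. Then $S_{t_0}=o(1)$ and, uniformly over all $t\ge t_0$,*
$$\frac\eta B\operatorname{Tr}\mathcal H_t=S_t+o(1),\qquad \eta\,\lambda_{\max}(\mathcal H_t)=\mu_*S_t+o(1),$$
$$Q_t=\sigma^2q(S_t)+o(1),\qquad \mathsf{Risk}(\theta_t)=\sigma^2S_t\,\psi(S_t)\,q(S_t)+o(1).$$

Part (i) shows that the step size determines the implicit bias. Gradient flow preserves balance, so any interpolating limit of the flow has $b^2\ge\|\bar\theta\|^{2-2/L}\asymp N^{1-1/L}$. SGD ends at $b^2\asymp N^{\alpha+o(1)}$, which is polynomially smaller. The two exponents meet at the endpoint $\alpha=1-1/L$ of (A.4).

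In part (ii), the step size, initialization and depth enter only through the shift $t_*$. The training error falls from $0.99\sigma^2$ to $0.01\sigma^2$ in a bounded number of epochs. A one-layer model with the same step size needs order $1/h$ epochs for this.

For least squares with the same curvature, the high-dimensional condition for mean-square stability [Paq+21, AP24] is
$$\mathcal K(s):=s\psi(s)+\frac{\tau s}2<1 .$$
Since $s_\infty<s_\dagger$, we have $\mathcal K(s_\infty)<1-\tau s_\infty/2$. The final sharpness therefore scales as $1/\eta$ but stays a fixed factor below the threshold. This is the qualitative behavior reported in [AP24].

The risk is $o(1)$ at step $t_0$, rises to a positive constant, and returns to $o(1)$. Whenever the initial risk is bounded below, as it is for a random initialization, this is epoch-wise double descent. The height of the peak is the same for all step sizes in (A.4).

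The formulas simplify at both ends of the range of batch sizes.

**Corollary 3.2.** *(a) If $B=o(d)$, then $\psi=(1-\tau)/2$, the function $q$ is the right side of the first equation in (1), and $1<s_\infty<2/(1+\tau)$.*

*(b) Suppose $\lambda_1=\dots=\lambda_k$, so that $k/B\to(1-\tau)/\mu_*$. As $\mu_*\to\infty$, the limiting final value of $\eta\lambda_{\max}(\mathcal H)$ is*
$$\mu_*s_\infty=2-(2+o(1))\frac{1-\tau}{\mu_*},$$
*and the peak of the limiting risk curve tends to $\sigma^2/4$.*

For example, take the spike model of [CLB22] with $k=\lfloor\sqrt n\rfloor$, $p=n^2$ and tail eigenvalues $k/p$. Let $B=1$ and $\eta=n^{-2/3}$. Then (A.2), (A.4) and (A.5) hold at every depth, with $\tau=1/2$. The final value of $\eta\operatorname{Tr}\mathcal H$ tends to the root $1.288\ldots$ of $s^3+48s=64$, and the risk peaks at about $0.15\sigma^2$.

## 4 Proof details

Section 4.1 derives equations for the slow variables. Sections 4.2–4.4 treat the three stages of training, and Section 4.5 combines them.

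Let $P$ project onto the top $k$ eigenvectors of $M$, and let $P'$ project onto the next $n-k$. Put $\vartheta=P\bar\theta$. The next lemma, proved in Appendix A, contains all that we need about the data.

**Lemma 4.1.** *Let $\varrho=n^{-c_0}$, with $c_0>0$ small enough. W.h.p. $M$ has rank $n$ and the following hold.*

*(a) $\|M-\Sigma\|\le\varrho$, and $P$ is within $\varrho$ of the projection onto the first $k$ coordinates. On the range of $P'$, $\|NM-\tau_nI\|\le\varrho N^{-1/2}$.*

*(b) Uniformly in $i$, $\|P'x_i\|^2=(\tau+o(1))d$. For all $i,i'$, $j\in\{0,1,2\}$, integers $l\ge0$ and $0\le\kappa\le2-c$,*
$$\Big|\frac1d\,x_i^\top PM^j(I-\kappa M)^lx_{i'}-\mathbf 1_{i=i'}\int\lambda^j(1-\kappa\lambda)^l\,d\nu_n\Big|\le\varrho(1+\kappa l).$$

*(c) $\max_i(|y_i|+|x_i^\top P'\bar\theta|)\le\varrho\sqrt d$, $\ \|P'\bar\theta\|_M=\sigma+o(1)$, and $\|P'\theta_0\|_M\le1/N$.*

*(d) $\|\vartheta-\theta^\star_{1:k}\|=o(1)$. If $Pf=0$, then $\|f\|_\Sigma^2\le C\|f\|^2/N$. If $P'f=f$, then $\|f\|_\Sigma^2\le o(1)\|f\|^2/N$.*

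We condition on such data. Dividing the labels by $\kappa$, dividing the weights by $\kappa^{1/L}$ and multiplying $\eta$ by $\kappa^{2-2/L}$ maps SGD to itself and preserves $hb^2$. We may therefore assume $\|P'\bar\theta\|_M=1$, at the cost of constant factors in the other bounds.

**A note about constants.** Put $s_{\min}=\min\{h,N^{-1/2}\}/\log n$. By (A.4), we can take $c_0$ so small that
$$h,\quad \frac1d,\quad (Ns_{\min})^{-1/2},\quad h\Big(\frac h{s_{\min}}\Big)^{\frac1{L-1}},\quad \frac{h^{-\frac L{L-1}}}{N}\quad\text{are all at most }\varrho .\tag{4}$$
Set $\ell=\varrho^{1/100}$ and $\Lambda=\ell^{-1/100}$. The letter $\iota$ denotes a small constant that is fixed before $n\to\infty$. In each stopping-time argument, martingales are stopped when a bound used to control their increments first fails.

### 4.1 Equations for the slow variables

Define
$$g=\frac1d\sum_{i\in\mathcal B_t}r_ix_i,\qquad \beta=\sqrt h\,b,\qquad s=\beta^2,\qquad \gamma=\frac h{a^2}=\frac{s}{a^{2L}} .$$
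Then $\mathbb E_tg=\mu M(\bar\theta-\theta)$. One step of SGD is $w^+=w+hbg$ and $a^+=a(1+\gamma\theta^\top g)$. Hence
$$\theta^+=(1+\zeta)(\theta+sg),\qquad \beta^+=(1+\zeta)\beta,\qquad 1+\zeta=(1+\gamma\theta^\top g)^{L-1}.$$

We describe the head by
$$e=P\theta-\vartheta,\qquad E=\|e\|_M^2,\qquad \chi=\langle P\theta,e\rangle_M .$$
We describe the tail by
$$\phi=\frac{P'w}{\sqrt h},\qquad u=\langle\phi,\bar\theta\rangle_M,\qquad v=\|\phi\|_M^2,\qquad R=1-2\beta u+sv .$$
Then $\Delta\phi=\beta P'g$ and $Q=E+R$. By Lemma 4.1(c) and (4), $|u_0|\le\sqrt{v_0}=o(\sqrt{s_{\min}})$.

The imbalance between the outer layers and the head is
$$D=\frac{a^2-\|Pw\|^2}h=\frac1\gamma-\frac{\|P\theta\|^2}s .$$
It satisfies the exact identity
$$\Delta D=2\beta\phi^\top g-s\|Pg\|^2+\gamma(\theta^\top g)^2.\tag{5}$$

Finally, let $z_i$ be the sum of $\beta r_i$ over all past draws of sample $i$. Then $(w-w_0)/\sqrt h=X^\top z/d$.

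Fix a large constant $C_0$. Call a state *regular* if $a>0$, $s_{\min}\le s\le C_0$, $Q\le C_0$, $v\le C_0$ and $\max_i|z_i|\le\sqrt d$.

**Lemma 4.2.** *In a regular state, $\gamma\le\varrho$, $|D|\le C\varrho N$, and*
$$r_i=-\beta\tau_nz_i-x_i^\top e+O(\varrho\sqrt d).\tag{6}$$
*For $j\ge2$ and $f\in\{\theta,\ \phi,\ NM\phi,\ NMP'\bar\theta\}$,*
$$\mathbb E_t\|g\|^j+\mathbb E_t|f^\top g|^j\le C_j\,\mu Q.\tag{7}$$

*Proof.* The first two claims follow from (4). Write $z=z'+z''$, with $z'$ in the range of $XP'$ and $z''$ in the range of $XP$. Since $X(\phi-\phi_0)=XX^\top z'/d$, Lemma 4.1(a) gives
$$\|X(\phi-\phi_0)-\tau_nz'\|\le C\varrho N^{-1/2}\sqrt n=C\varrho\sqrt d .$$
Also $\|z''\|\le Cdn^{-1/2}\|P\theta/\beta-P\theta_0/\beta_0\|\le C\varrho\sqrt d$, and $\|X\phi_0\|\le C\varrho\sqrt d$. Therefore $\|X\phi-\tau_nz\|\le C\varrho\sqrt d$. Together with Lemma 4.1(c), this gives (6).

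It follows that $\max_i|r_i|\le C\sqrt d$. Each listed $f$ has $\|f\|_M\le C$ and $\max_i|x_i^\top f|\le C\sqrt d$. Thus $g$ and $f^\top g$ are sums of $B$ independent bounded terms, each with second moment at most $CQ/d$. The means of the sums have norm at most $C\mu\sqrt Q$. Rosenthal's inequality gives (7). ∎

We measure time by the clock
$$\omega_t=\frac1N\sum_{t'<t}\mu\beta_{t'} .$$
Let $T$ be the first time that the state is not regular or $\omega>\log^2n$. Then $T\le n^2$. Define
$$G=2(u-\beta v)-\beta\big((1-\tau)Q+\mu\|Me\|^2\big).$$

**Lemma 4.3.** *W.h.p., $\|g\|+|\theta^\top g|\le\Lambda$ before $T$, and uniformly over intervals $\mathcal I\subseteq[0,T)$,*
$$\Delta_{\mathcal I}u=\sum_{\mathcal I}\big[\tau(1-\beta u)+o(1)\big]\Delta\omega+O(\Lambda^3/N),\tag{8}$$
$$\Delta_{\mathcal I}v=\sum_{\mathcal I}\big[2\tau(u-\beta v)+\tau^2\beta Q+o(1)\big]\Delta\omega+O(\Lambda^3/N),\tag{9}$$
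$$\Delta_{\mathcal I}D=N\sum_{\mathcal I}\big[G+o(\beta)\big]\Delta\omega+\Gamma_{\mathcal I}+O(\Lambda^3),\tag{10}$$
$$\Delta_{\mathcal I}\log\beta=(L-1)\sum_{\mathcal I}\mu\gamma\,(\beta u-sv-\chi)+O\Big(\varrho^{1/3}\Big(1+\sum_{\mathcal I}\mu\gamma\Big)\Big).\tag{11}$$
*Here $0\le\Gamma_{\mathcal I}\le C(\Lambda^2+\sum_{\mathcal I}\mu\gamma)$. Moreover, $\sum_{\mathcal I}|\zeta|\le\varrho^{1/2}(1+\mu|\mathcal I|)$.*

*Proof.* The first claim follows from (7) and Markov's inequality. We have
$$N\Delta u=\beta(NMP'\bar\theta)^\top g,\qquad N\Delta v=2\beta(NM\phi)^\top g+sN\|P'g\|_M^2 .$$
By Lemma 4.1(a) and (b),
$$N\,\mathbb E_t\|P'g\|_M^2=\mu(\tau^2+o(1))Q,\qquad \mathbb E_t\|Pg\|^2=\mu\big((1-\tau)Q+\mu\|Me\|^2+o(Q)\big).$$
These identities and (5) give the stated drifts, with $\Gamma_{\mathcal I}=\sum_{\mathcal I}\gamma(\theta^\top g)^2$.

For the fluctuations, apply Lemma B.1 using (7). Take $\rho=\mu\beta$ for $Nu$ and $Nv$, $\rho=\mu s$ for the first two terms of (5), and $\rho=\mu\gamma$ for $\Gamma$. Then use $\Lambda\sqrt{1+x}\le2\Lambda^3+x/\Lambda$.

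For (11), note that $\mathbb E_t\theta^\top g=\mu(\beta u-sv-\chi)$. Apply Lemma B.1 to $\gamma\theta^\top g/\sqrt\varrho$ with $\rho=\mu\gamma$. The remainder from expanding the logarithm is $O(\varrho\Gamma_{\mathcal I})$.

Finally, $|\zeta|\le C\varrho|\theta^\top g|$ and $\mathbb E_t|\theta^\top g|\le C\mu$. The last claim follows from Lemma B.1 with $\rho=\mu$. ∎

In particular, one step changes $\beta$ by a factor $1+o(1)$. The next lemma says that $\beta$ cannot move against the sign of $G$, and that $G$ cannot stay large for long.

**Lemma 4.4.** *Fix $\iota>0$. On the event of Lemma 4.3, the following hold for $\mathcal I=[t_1,t_2)\subseteq[0,T)$.*

*(a) If $G\ge\iota\beta$ on $\mathcal I$ and $\beta_{t_1}\ge\iota\ell$, then $\beta_{t_2}\ge(1-o(1))\beta_{t_1}$.*

*(b) If $G\le-\iota\beta$ and $\beta\ge\iota\ell$ on $\mathcal I$, then $\beta_{t_2}\le(1+o(1))\beta_{t_1}$.*

*(c) If $G\ge\iota\max\{\beta,\ell\}$ on $\mathcal I$, or if the hypothesis of (b) holds, then $\Delta_{\mathcal I}\omega=o(\ell)$.*

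*Proof.* Dropping the last step, we may assume that both endpoints are regular. The quantity $1/\gamma$ is proportional to $\beta^{2/(L-1)}$, and $1/\gamma\ge1/\varrho\gg\Lambda^3$. We always have $D\le1/\gamma$. If $\beta\ge\iota\ell$, then $a\to\infty$, so $D=(1-o(1))/\gamma$ and $\gamma=o(s)$.

By (10), $\Delta_{\mathcal I}D\ge-C\Lambda^3$ in case (a), and $\Delta_{\mathcal I}D\le C\Lambda^3$ in case (b). This proves both. In case (c), $|\Delta_{\mathcal I}D|\ge c\ell N\Delta_{\mathcal I}\omega-C\Lambda^3$, while $|D|\le C\varrho N$. ∎

### 4.2 Learning the signal

Let $T_1$ be the first time that $\beta\ge\ell$. Before $T_1$, gradient noise may shrink the outer layers, and we must rule out their collapse.

**Lemma 4.5.** *W.h.p. $t_0<T_1<T$ and $u_{T_1}\ge c\ell$. On $[0,T_1]$, we have $\omega+|u|+v\le C\ell$ and $\max_i|z_i|\le\ell^{1/2}\sqrt d$. On $[t_0,T_1]$, we have $E\le C\Lambda\ell$.*

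*Proof.* Take $c_1$ small and $C_1$ large. Let $T'$ be the first time that $t=T$, or $t=T_1$, or $\omega>C_1\ell$, or $\max\{a,\|P\theta\|\}<c_1$. By (8) and (9), up to time $T'$,
$$u=(\tau+o(1))\omega+o(\sqrt{s_{\min}}),\qquad v=o(\ell),\qquad R=1+o(1).\tag{12}$$
Before $T'$, it follows that $2u-C\beta\le G\le2u-c\beta$, with constants independent of $C_1$. We show that $T'=T_1<T$.

*Step 1: the initial transient.* Suppose $t\le\min\{t_0,T'\}$ and $a$ has stayed in $[c_1,1/c_1]$. Then $s\asymp\gamma\asymp h$ and $\sum\mu s\le C\log^2n$. Also $\omega\le C\log^2n/(N\sqrt h)=o(\beta)$, so $|G|\le C\beta$. By (10),
$$a^2-\|P\theta\|^2a^{2-2L}=hD=hD_0+o(1).$$
Since $hD_0=\|(I-P)w_0\|^2\asymp1$, this keeps $a$ in $[2c_1,1/(2c_1)]$ if $c_1$ is small. Thus $a\asymp1$ up to $\min\{t_0,T'\}$.

*Step 2: no collapse.* Suppose $s_{T'}<s_{\min}$. Consider the last interval of times before $T'$ on which $s\le C_2s_{\min}$, where $C_2$ is large. On it $a=o(1)$, so $\|P\theta\|\ge c_1$ and $D=-(1+o(1))\|P\theta\|^2/s$. Hence $D$ falls by at least $c/s_{\min}$.

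Let $x$ be the increase of $\omega$ over this interval. By (10) and (12), the change in $D$ is at least
$$N\big(cx^2-C\sqrt{s_{\min}}\,x\big)-C\Lambda^3\ge-CNs_{\min}-C\Lambda^3=-o(1/s_{\min}).$$
This is a contradiction.

*Step 3: the head error.* We first remove the fluctuations of $\beta$. Set $Z_0=0$ and
$$Z^+=(1-\mu\gamma)Z+\Delta\log\beta+(L-1)\mu\gamma\chi .$$
By (11), (12) and Lemma B.2, $|Z|\le C\ell^2$. The vector $f=\exp(-Z)P\theta$ satisfies
$$f^+=\kappa\big(f+\exp(-Z)\,sPg\big),\qquad \log\kappa=\mu\gamma\big(Z-(L-1)\chi\big).$$
The factor $\kappa=1+O(\varrho)$ is known at time $t$. Define
$$V(f)=\min_{|x-1|\le\ell}\|xf-\vartheta\|_M^2 .$$
Then $V(f)=E+O(\ell)$. We claim that $V(\kappa f)\le V(f)+C\mu s\ell$.

If $a\ge c_1$, then $\gamma\le Cs$, and the increase is at most
$$2(\kappa-1)(\chi+O(\ell))+C(\kappa-1)^2\le C\mu\gamma\ell .$$

Otherwise $\|P\theta\|\ge c_1$. The parabola $x\mapsto\|xf-\vartheta\|_M^2$ has its minimum at a point $x_*$ with $1-x_*=(\chi+O(\ell^2))/\|f\|_M^2$. If $|1-x_*|\le\ell/2$, then $V(f)$ and $V(\kappa f)$ both equal this minimum. If not, then $|\chi|\ge c\ell\gg|Z|$, so $\kappa$ lies between $1$ and $x_*$, and $V(\kappa f)\le V(f)$. This proves the claim.

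Now bound $V(f^+)$ using the $x$ that attains $V(\kappa f)$. Since $\mathbb E_tPg=-\mu Me$ and $s\le\ell^2$, expanding the square gives
$$V(f^+)\le(1-c\mu s)V(f)+C\mu s\ell+\xi .$$
Here $\xi$ is a martingale difference with $\mathbb E_t|\xi/\ell|^j\le C_j\mu(s/\ell)^j\le C_j\mu s$. Lemmas B.1 and B.2 give, for $t\le T'$,
$$E_t\le E_0\exp\Big(-c\sum_{t'<t}\mu s_{t'}\Big)+C\Lambda\ell .$$
So $Q<C_0$ throughout. For $t\ge t_0$, Step 1 shows that the sum is at least $c\log^2n$. Then $E\le C\Lambda\ell$, and $\|P\theta\|\ge\|\vartheta\|-o(1)>c_1$.

*Step 4: the remaining bounds.* Lemma B.1, with $\rho=\Delta\omega/\ell$, shows that the sum of $\beta$ over the draws of any sample is at most $C\Lambda\ell$. Hence $|z_i|\le C\Lambda\ell\sqrt d$.

If $\omega$ reached $C_1\ell$, then (12) would give $G\ge\ell$ while $C_1\ell/2\le\omega\le C_1\ell$. This contradicts Lemma 4.4(c). Therefore $T'=T_1<T$, and $t_0<T_1$ by Step 1.

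Finally, apply Lemma 4.4(b) to the last passage of $\beta$ from $\ell/2$ to $\ell$. Since $G\le2u-c\beta$, we must have $u\ge c\ell$ at some time in that passage. By (12), $u_{T_1}\ge c\ell$ for a smaller $c$. ∎

### 4.3 Fitting the noise

Define $F(\beta,u,v)=u-\beta v-\beta\psi(s)(1-\beta u)$, where $s=\beta^2$. Expanding $R$ gives
$$u-\beta v-\frac{\beta\psi R}{1-s\psi}=\frac F{1-s\psi}.\tag{13}$$
Consider the curve
$$\beta=\sqrt s,\qquad u=\sqrt s\,m(s),\qquad v=m(s)-\psi(s)q(s),\qquad 0\le s\le s_\infty .\tag{14}$$
It starts at the origin, and $u$ increases along it. On the curve,
$$F=0,\qquad 1-\beta u=\frac R{1-s\psi}=q,\qquad \partial_\beta F=-m(1-s\psi)-2s\psi'q<0 .$$

By the implicit function theorem, there is a neighborhood $\mathcal U$ of its projection to the $(u,v)$ plane on which $F$ has a smooth root $\beta_*(u,v)$. We choose $\mathcal U$ and $\iota_0>0$ so that
$$\partial_\beta F\le-c,\qquad \mu s\le2-c,\qquad s(\psi+\tau)\le1-c$$
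whenever $(u,v)$ is near the closure of $\mathcal U$ and $|\beta-\beta_*|\le2\iota_0$. Let $T_2$ be the first time after $T_1$ that $(u,v)\notin\mathcal U$ or $\omega>\log^2n$.

**Lemma 4.6.** *W.h.p., uniformly on $[T_1,T_2]$, the state is regular, $\max_i|r_i|=o(\sqrt d)$, and*
$$\beta=\beta_*(u,v)+o(1),\qquad Q=\frac R{1-s\psi(s)}+o(1).$$

*Proof.* Let $T'$ be the minimum of $T_2$ and the first time after $T_1$ at which one of
$$\beta\ge c_2\ell,\qquad|\beta-\beta_*|\le\iota_0,\qquad Q\le C_0,\qquad\max_i\big(|z_i|+|x_i^\top e|\big)\le\ell^{1/4}\sqrt d\tag{15}$$
fails, where $c_2$ is small. Before $T'$, the state is regular and (6) gives $\max_i|r_i|\le C\ell^{1/4}\sqrt d$. We improve each bound in (15) on $[T_1,T']$.

*Step 1: freezing the outer layers.* Let $n_0=\lceil\ell^{-3}/\mu\rceil$. For $t\in[T_1,T']$, put $t_1=\max\{T_1,t-n_0\}$ and $J=I-\mu s_{t_1}M$. On the range of $P$, $\|J\|\le1-c\mu s_{t_1}$. We have
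$$e^+=Je+sP(g-\mathbb E_tg)+\mu(s_{t_1}-s)Me+\zeta(P\theta+sPg).$$
By Lemma 4.3, $\sum|\zeta|\le C\ell^{47}$ over $[t_1,t)$. So $s$ changes by a factor $1+O(\ell^{47})$ in this window, and the last two terms contribute at most $\ell$ in total. By (8) and (9), $R$ changes by $o(1)$ in the window.

If $t_1>T_1$, then $\|J^{t-t_1}e_{t_1}\|\le C\exp(-c/\ell)$. If $t_1=T_1$, then $\|e_{t_1}\|\le C\sqrt{\Lambda\ell}$. In both cases,
$$e_t=\sum_{t'=t_1}^{t-1}s_{t'}J^{t-1-t'}P\big(g_{t'}-\mathbb E_{t'}g_{t'}\big)+O(\ell^{2/5}).\tag{16}$$
For each fixed pair $(t_1,t)$, the sum is a martingale indexed by single draws. Below we take a union bound over these pairs.

*Step 2: the head is in equilibrium.* Multiply the sum in (16) by $M^{j/2}$, where $j\in\{1,2\}$. Its increments have norm at most $C\ell^{1/4}$. An increment at lag $l$ has conditional covariance of norm at most $Cs^2\ell^{1/2}(1-c\mu s)^{2l}/d$ and of trace at most $Cs^2(1-c\mu s)^{2l}/d$. There are $B=\mu d$ increments at each lag, so Lemma B.3 applies with $\kappa=C\ell^{1/4}$.

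Lemma 4.1(b) evaluates the conditional second moments, and centering changes their sum by $O(1/d)$. We obtain
$$e_t^\top M^je_t=\sum_{l<t-t_1}K_j(l)\,Q_{t-1-l}+o(1),\qquad K_j(l)=\mu s^2\int\lambda^j(1-\mu s\lambda)^{2l}\,d\nu_n,$$
with $s=s_{t_1}$. Summing the geometric series gives
$$\sum_lK_1(l)=s\psi(s)+o(1),\qquad 1-\tau+\mu\sum_lK_2(l)=2\psi(s)+o(1).$$
These identities also hold when $t_1=T_1$, since then $s=o(1)$.

Let $\Xi$ be the maximum of $|Q-R/(1-s\psi)|$ on $[T_1,T']$. Since $Q=R+E$ and $s\psi\le1-c$, the case $j=1$ gives $\Xi\le(1-c)\Xi+o(1)$. Thus $\Xi=o(1)$, and in particular $Q<C_0$. The case $j=2$ and (13) now give
$$G=\frac{2F}{1-s\psi}+o(1).\tag{17}$$

*Step 3: no residual becomes large.* Fix a sample $i$ and take the inner product of (16) with $x_i$. By Lemma 4.1(b), a draw of $i'\ne i$ contributes at most $C\varrho\ell^{-3}|r_{i'}|$. The centered sum of these contributions has conditional variance at most $Cd\varrho^2\ell^{-9}$, so it is $O(\ell\sqrt d)$ by Freedman's inequality. The compensator of the draws of $i$ is $O(\sqrt d\,Bn_0/n)=O(\ell\sqrt d)$. Therefore
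$$|x_i^\top e_t|\le C\ell^{2/5}\sqrt d+C\sum_{\text{draws of }i\text{ in }[t_1,t)}|r_i|.\tag{18}$$

Group the draws of $i$ after $T_1$ into clusters, joining consecutive draws that are at most $n_0$ steps apart. The interval $[T_1,T')$ lasts at most $\ell^{-2}$ epochs. The probability that at least $j$ draws are not first in their clusters is thus at most
$$(C\ell^{-2}Bn_0/n)^j\le(C\ell^{-5}/N)^j .$$
Taking $j$ to be a large constant, w.h.p. every sample has at most $j$ such draws.

At a cluster with one draw, (6) and (18) give
$$z_i^+=(1-s\tau_n)z_i+O(\beta\ell^{2/5}\sqrt d),\qquad 0\le s\tau_n\le1 .$$
By the same two bounds, each of the at most $j$ larger clusters multiplies $|z_i|+\ell^{2/5}\sqrt d$ by at most a constant. Lemma B.1, with $\rho=\Delta\omega$, bounds the sum of $\beta$ over the draws of $i$ by $C\Lambda^2$. Hence $|z_i|$, and $|r_i|$ at the draws of $i$, are at most $C\Lambda^2\ell^{2/5}\sqrt d$. A window contains at most $j+1$ draws of $i$, so (18) gives the same bound for $|x_i^\top e|$. This bound is $o(\ell^{1/4}\sqrt d)$.

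*Step 4: the outer layers track $\beta_*$.* By (8), $u$ has positive drift whenever it is small. So $u\ge c\ell$ throughout. If $c_2$ is small, then $G\ge\beta$ whenever $\beta\le3c_2\ell$, and Lemma 4.4(a) keeps $\beta\ge2c_2\ell$. Also $\beta_*\ge0$, because $F(0,u,v)=u>0$.

At time $T_1$, $\beta-\beta_*=o(1)$. Suppose that this difference passes from $\iota$ to $2\iota$ on an interval, staying at least $\iota$. There $\beta\ge\iota$, and $G\le-c\iota$ by (17). By Lemma 4.4(c), the clock advances by $o(1)$, so $\beta_*$ changes by $o(1)$. By Lemma 4.4(b), $\beta$ rises by at most $o(1)$. This is a contradiction. A passage from $-\iota$ to $-2\iota$ is excluded in the same way, by parts (a) and (c).

Since $\iota$ is arbitrary, $\beta=\beta_*+o(1)$. No condition in (15) fails at $T'$, so $T'=T_2$. ∎

By Lemmas 4.5 and 4.6, equations (8) and (9) are an $o(1)$ perturbation of the smooth system
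$$\frac{du}{d\omega}=\tau(1-\beta u),\qquad\frac{dv}{d\omega}=2\tau(u-\beta v)+\frac{\tau^2\beta R}{1-s\psi},\qquad\beta=\beta_*(u,v),$$
started at the origin. On the curve (14), the right sides are $\tau q$ and $\tau q\beta(2\psi+\tau)$. The curve is therefore an orbit provided that $dv/du=\beta(2\psi+\tau)$ along it. This condition reads
$$m'-\psi'q+\psi(m+sm')=\Big(\psi+\frac\tau2\Big)(m+2sm'),$$
which is exactly (2).

The solution thus runs along (14) and approaches its endpoint as $\omega\to\infty$. Write $\bar s(\omega)$ for its parameter. Gronwall's inequality shows that, for each fixed $\Omega$, w.h.p.
$$s=\bar s(\omega)+o(1),\qquad Q=q(\bar s)+o(1),\qquad E=\bar s\,\psi(\bar s)\,q(\bar s)+o(1)\tag{19}$$
from step $t_0$ until $\omega$ reaches $\Omega$. During this time, $(u,v)$ is within $o(1)$ of the corresponding point of (14).

### 4.4 Convergence to an interpolant

Let $\mathcal R_\iota$ be the set of states with $a>0$, $|s-s_\infty|\le\iota$, $Q\le\iota^2$ and $\max_i|r_i|\le\sqrt d$. Let $T_3$ be the first time that $\omega\ge\Omega$.

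**Lemma 4.7.** *Fix a small $\iota>0$. With probability tending to one as $n\to\infty$ and then $\Omega\to\infty$, the state stays in $\mathcal R_\iota$ for all $t\ge T_3$, the weights converge, and $Q_t\to0$.*

*Proof.* Let $\gamma_\infty$ be the value of $\gamma$ at $s=s_\infty$. By (4), $\gamma_\infty\to0$ and $N\gamma_\infty\to\infty$. Define
$$v_\perp=v-u^2,\quad \kappa=1-\beta u,\quad \tilde\kappa=\kappa+(L-1)\frac{\gamma_\infty}{s_\infty}\vartheta^\top e,\quad A=\frac{(2I-\mu s_\infty M)^{-1}}{s_\infty}.$$
Then $Q=sv_\perp+E+\kappa^2$. Our Lyapunov function is
$$\mathcal V=\frac{v_\perp}{2\tau}+\frac{e^\top Ae}N+\frac{\tilde\kappa^2}{2(L-1)N\gamma_\infty}.$$
In $\mathcal R_\iota$, we have $cQ/N\le\mathcal V\le CQ$. The proof of (7) applies there to $g$ and $\theta^\top g$. Consequently $\mathbb E_t|\zeta|^j\le C_j\mu\gamma^jQ$ for $j\ge2$, and
$$\mathbb E_t\zeta=(L-1)\mu\gamma\big(\kappa-Q-\langle\vartheta,e\rangle_M\big)+O(\mu\gamma^2Q).$$
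We compute the drift of each term of $\mathcal V$.

First, $v_\perp$ is the squared $M$-norm of the part of $\phi$ that is $M$-orthogonal to $P'\bar\theta$. Using $\Delta\phi=\beta P'g$ and Lemma 4.1(a) and (b),
$$\mathbb E_t\Delta v_\perp\le\frac\mu N\big(-2\tau sv_\perp+\tau^2sQ+o(Q)\big).$$

Second, Lemma 4.1(b) and polynomial approximation give $x_i^\top PAx_i/d=\psi(s_\infty)/s_\infty+o(1)$. Since $\Delta e=sPg+\zeta(P\theta+sPg)$,
$$\begin{aligned}\mathbb E_t\Delta(e^\top Ae)&=-\mu s\,e^\top AM(2I-\mu sM)e+\frac{\mu s^2\psi(s_\infty)}{s_\infty}Q+o(\mu Q)\\&=\mu\big(-E+s_\infty\psi(s_\infty)Q+O(\iota Q)\big).\end{aligned}$$

Third, $\Delta\kappa=-\zeta\beta u-(1+\zeta)\beta\Delta u$. Here $\mathbb E_t\Delta u=O(\mu\sqrt Q/N)$ and $|\Delta u|\le C\|g\|/\sqrt N$. Also
$$\mathbb E_t\Delta(\vartheta^\top e)=-\mu s\langle\vartheta,e\rangle_M+O(\mu\gamma\sqrt Q).$$
The leading terms in $\langle\vartheta,e\rangle_M$ cancel in $\tilde\kappa$, which leaves
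$$\mathbb E_t\Delta\tilde\kappa=-(L-1)\mu\gamma_\infty\big(\kappa+O(\iota\sqrt Q)\big),\qquad\mathbb E_t(\Delta\tilde\kappa)^2\le C\mu Q\big(\gamma_\infty^2+N^{-1}\big).$$

Adding the three contributions and using $\mathcal K(s_\infty)<1$, we find that in $\mathcal R_\iota$
$$\mathbb E_t\Delta\mathcal V\le-\frac\mu N\big(1-\mathcal K(s_\infty)-C\iota\big)Q\le-\frac{c\mu}NQ .$$

Take $\iota'$ much smaller than $\iota^8$. By (19), for large $\Omega$, w.h.p. the state at $T_3$ lies in $\mathcal R_\iota$, has $Q\le\iota'$, and has $(u,v)$ within $\iota'$ of the endpoint of (14). Let $T_4$ be the subsequent exit time from $\mathcal R_\iota$. Put $\pi_t=\exp(c\mu(t-T_3)/N)$, with $c$ small. Then
$$\pi_t\mathcal V_t+\frac{c\mu}N\sum_{T_3\le t'<t}\pi_{t'}Q_{t'},$$
stopped at $T_4$, is a nonnegative supermartingale that starts below $C\iota'$. With probability at least $1-C\iota'$, it never exceeds $1$.

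In the $M$-norm, $\Delta\phi$ has conditional mean $O(\mu\sqrt Q/N)$ and conditional second moment $O(\mu Q/N)$. Apply Cauchy–Schwarz with the weights $\pi_t$ to the means, and Doob's inequality to the martingale part. This shows that $\phi$, stopped at $T_4$, converges almost surely, and that
$$\mathbb E_{T_3}\sup_{T_3\le t\le T_4}\|\phi_t-\phi_{T_3}\|_M\le C\sqrt{\iota'} .$$
So with probability $1-C(\iota')^{1/4}-o(1)$, the pair $(u,v)$ stays within $C(\iota')^{1/4}$ of the endpoint, up to and including time $T_4$.

On these events, Lemma 4.6 keeps the state in $\mathcal R_\iota$ until $\omega>\log^2n$. By then $\pi_t\ge\exp(c\log^2n)$, so $Q_t\le CN/\pi_t\le n^{-10}$ at all later times before $T_4$. From such a state, every batch gives $\|g\|+|\theta^\top g|\le Cn^{-4}$. The next state has $a>0$ and $Q\le n^{-2}$. It therefore has $\max_i|r_i|\le1$ and $\beta=1/u+o(1)$, and so it lies in $\mathcal R_\iota$. Hence $T_4=\infty$.

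It follows that $Q_t\to0$, so $e\to0$ and $\beta u\to1$. Since $\phi$ converges, so do $\beta$, $a$ and $w$. Letting $\iota'\to0$ completes the proof. ∎

### 4.5 Proof of Theorem 3.1

*The time change.* One step is $B/n=\Delta\omega/\beta$ epochs. In epoch time, the limiting solution therefore satisfies $\dot u=\tau\sqrt s\,q(s)$. Since $du/ds=(m+2sm')/(2\sqrt s)$, this is (3).

Before $T_1$ we have $Q\ge1-o(1)$, and $q$ is strictly decreasing. So (19) gives $s_{t_*}=S(0)+o(1)$. On $\iota\le\omega\le\Omega$, $\beta$ is bounded below, and (19) yields $\bar s(\omega_t)=S_t+o(1)$.

Before this range, both $\bar s(\omega_t)$ and $S_t$ are at most $\bar s(\iota)+o(1)$. After it, $S_t\ge\bar s(\Omega)-o(1)$ and Lemma 4.7 applies. Letting $\Omega\to\infty$ and $\iota\to0$ slowly, we obtain w.h.p., uniformly in $t\ge t_0$,
$$s_t=S_t+o(1),\qquad Q_t=q(S_t)+o(1),\qquad E_t=S_t\psi(S_t)q(S_t)+o(1).$$
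In particular, $S_{t_0}=o(1)$.

*The risk.* Every update of $w$ lies in the row span of $X$. Hence
$$\theta-\theta^\star=e+(\vartheta-\theta^\star)+\beta\phi+bP_0w_0 .$$
We have $\|\beta\phi\|^2\le CN$ and $b^2\le C/h=o(N)$. By Lemma 4.1(d) and (A.2), the last three terms have $\Sigma$-norm $o(1)$. By Lemma 4.1(a), $\mathsf{Risk}(\theta_t)=E_t+o(1)$.

*The Hessian.* The network is linear in each weight separately, so
$$\operatorname{Tr}\mathcal H=b^2\operatorname{Tr}M+(L-1)\|\theta\|_M^2/a^2 .$$
The Gauss–Newton part of $\mathcal H$ has top eigenvalue $b^2\|M\|+O(a^{-2})$. The remainder has norm $O(a^{L-2}+a^{-2})$. Since $\eta=\mu h$ and $ha^{L-2}=\sqrt{s\gamma}$, we get
$$\frac\eta B\operatorname{Tr}\mathcal H=s+o(1),\qquad\eta\lambda_{\max}(\mathcal H)=\mu_*s+o(1).$$
Undoing the normalization of the labels proves (ii).

By Lemma 4.7, the weights converge to an interpolant. Its component in the row span of $X$ must be $\bar\theta$. Its remaining component is $bP_0w_0$, where $hb^2=s_\infty+o(1)$. Its risk is $o(1)$ by (ii). This proves (i). ∎

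## 5 Proof of Corollary 3.2

(a) When $\mu_*=0$, we have $\psi=(1-\tau)/2$, and (2) becomes $(2-(1+\tau)s)m'=\tau m$. Its solution gives (1), with $s_\dagger=2/(1+\tau)$. Finally,
$$q(1)=1-\Big(\frac{1-\tau}2\Big)^{1/(1+\tau)}>0,$$
so $s_\infty>1$.

(b) Here $\psi=(1-\tau)/(2-\mu_*s)$ and $s<2/\mu_*$. Put $\Psi=s\psi$ and $f=m-\psi$. Equation (2) becomes
$$(1-\tau s-\Psi)f'=\frac\tau2(\psi+f)+s\psi'(\tau-f),\qquad f(0)=0 .$$
Fix $\iota>0$ and let $\mu_*$ be large. While $\Psi\le1-\iota$, we have $|f'|\le C_\iota(1+\Psi')(1+|f|)$, so $f$ is bounded in terms of $\iota$. On that range,
$$q=1-\Psi-sf=1-\Psi+O(1/\mu_*).$$
Since $\Psi(s_\infty)<1$, it follows that $\Psi(s_\infty)\to1$ and $\max\Psi q\to1/4$. The formula for $\mu_*s_\infty$ follows from $2-\mu_*s_\infty=(1-\tau)s_\infty/\Psi(s_\infty)$. ∎

## 6 Discussion

Benign overfitting in linear networks persists well beyond the step sizes at which SGD can reach the gradient flow solution. In this regime the network sets its own effective step size. The whole learning curve then depends only on the noise level, the spectrum and the batch size.

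Several restrictions remain. Assumption (A.2) requires a gap between the head and the tail, and a flatter tail than [CLB22] needs. The condition $\alpha>1/(2L)$ keeps the steps of the outer layers small while those layers shrink, and we have not determined what happens for larger step sizes. We use balance to reduce the network to rank one, and sampling with replacement to obtain martingales. Unbalanced initializations, random reshuffling and nonlinear activations are open.

## Appendix A. Properties of the design matrix

*Proof of Lemma 4.1.* Write $X=[X_1,X_2]$, where $X_1$ has $k$ columns. We use two known bounds. By [KL17, Theorem 9], w.h.p. $\|M-\Sigma\|\le C\sqrt{d/n}$. By [CLB22, Section 4.1], with probability at least $1-2e^{-n}$,
$$\|X_2X_2^\top-\tau_nd\,I\|\le C\Big(n\lambda_{k+1}+\sqrt{n\textstyle\sum_{j>k}\lambda_j^2}\Big)\le d\varepsilon,\qquad \varepsilon:=CN^{-1/2}n^{-\delta/2}.$$

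(a) The claim about $P$ follows from the Davis–Kahan theorem. Since $X_1X_1^\top$ is positive semidefinite of rank $k$, Weyl's inequalities place the lowest $n-k$ eigenvalues of $XX^\top$ within $d\varepsilon$ of $\tau_nd$.

(b) By Bernstein's inequality, w.h.p. $\|x_i\|^2=(1+o(1))d$ for all $i$, and
$$\max_{i,i'}\ \max_{k'\le k}\Big|\sum_{j\le k'}\big(x_{ij}x_{i'j}-\mathbf 1_{i=i'}\lambda_j\big)\Big|\le C\sqrt{d\log n}.$$
The function $\lambda^j(1-\kappa\lambda)^l$ has uniformly bounded total variation on $[0,1]$. Summation by parts proves the claim with $\Sigma$ and the coordinate projection in place of $M$ and $P$. Both $I-\kappa M$ and $I-\kappa\Sigma$ are contractions, so the replacement costs $O(N^{-1/2}(1+\kappa l))$. The claim about $\|P'x_i\|$ follows by subtraction.

(c) Let $\Pi$ project onto the range of $XP'$, so that $XP'=\Pi X$. Then $\|X_1X_1^\top\Pi\|\le2d\varepsilon$. The least singular value of $X_1$ is at least $c\sqrt n$, so
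$$\|X_1^\top\Pi\|\le C\varepsilon\sqrt{d/N}.\tag{20}$$
For $f\in\{\theta_0,\theta^\star\}$, we have $\mathbb E\|Xf_{k+1:p}\|^2\le Cn\lambda_{k+1}=o(d/N)$. Hence w.h.p. $\|\Pi Xf\|^2\le d/N$, that is, $\|P'f\|_M\le1/N$.

Let $\epsilon$ be the vector of noise. W.h.p. $\|\Pi\epsilon\|^2/n=\sigma^2+o(1)$, since $k=o(n)$. W.h.p. the labels and the entries of $\Pi\epsilon$ are $O(\sqrt{\log n})$. The claims follow from $XP'\bar\theta=\Pi(X\theta^\star+\epsilon)$.

(d) Given $X$, we have $\mathbb E\|\vartheta-P\theta^\star\|^2\le Ck/n$, which gives the first claim. If $Pf=0$, then both $\|Xf\|^2$ and $\|Xf_{k+1:p}\|^2$ are at most $Cd\|f\|^2$. Hence $\|f_{1:k}\|^2\le C\|f\|^2/N$.

If $P'f=f$, then $f=X^\top\Pi\xi$ with $\|\xi\|^2\le C\|f\|^2/d$. Then (20) gives $\|f_{1:k}\|^2\le C\varepsilon^2\|f\|^2/N$. In both cases, conclude with $\|f\|_\Sigma^2\le\|f_{1:k}\|^2+\lambda_{k+1}\|f\|^2$. ∎

## Appendix B. Concentration inequalities

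We use two standard inequalities for martingale differences $\xi_t$. The Burkholder–Rosenthal inequality [Bur73, Pin94] states that in a Hilbert space, for $j\ge2$,
$$\mathbb E\max_t\Big\|\sum_{t'\le t}\xi_{t'}\Big\|^j\le C_j\Big(\mathbb E\Big(\sum_t\mathbb E_t\|\xi_t\|^2\Big)^{j/2}+\sum_t\mathbb E\|\xi_t\|^j\Big).$$
Freedman's inequality [Fre75] states that if $|\xi_t|\le A$ and $\sum_t\mathbb E_t\xi_t^2\le V$, then the partial sums exceed $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2Ax))$.

**Lemma B.1.** *Let $\rho_t\in[0,C]$ be predictable, and suppose $\mathbb E_t|\xi_t|^j\le C_j\rho_t$ for all $j\ge2$. With probability $1-O(n^{-10})$, every interval $\mathcal I\subseteq[0,n^2]$ satisfies*
$$\Big|\sum_{\mathcal I}(\xi_t-\mathbb E_t\xi_t)\Big|\le\Lambda\Big(1+\sum_{\mathcal I}\rho_t\Big)^{1/2}.$$

*Proof.* Fix a left endpoint and a power of two $A\in[1,n^3]$. Stop just before $\sum\rho_t$ exceeds $A$. The maximal partial sum has $j$th moment at most $C_jA^{j/2}$. Since $\Lambda$ is a power of $n$, Markov's inequality with large $j$ and a union bound finish the proof. ∎

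**Lemma B.2.** *Let $Z_0=0$ and $Z^+=(1-\rho)Z+\xi$, with $\rho\in[0,1]$. If $|\sum_{\mathcal I}\xi|\le A(1+\sum_{\mathcal I}\rho)$ on every interval, then $|Z_t|\le3A$.*

*Proof.* Let $\pi_{t'}=\prod_{t'<t''<t}(1-\rho_{t''})$. Then
$$Z_t=\int_0^1\sum_{t'<t:\ \pi_{t'}>x}\xi_{t'}\,dx .$$
The sum is over an interval on which $\sum\rho\le1+\log(1/x)$. ∎

**Lemma B.3.** *Let $\xi_t$ be vector martingale differences with $\|\xi_t\|\le\kappa$, $\sum_t\|\mathbb E_t\xi_t\xi_t^\top\|\le\kappa^2$ and $\sum_t\mathbb E_t\|\xi_t\|^2\le C'$. If $\kappa\log n\to0$, then with probability $1-O(n^{-10})$,*
$$\Big\|\sum_t\xi_t\Big\|^2=\sum_t\mathbb E_t\|\xi_t\|^2+O(\kappa\log n).$$

*Proof.* The squared norm of the partial sums, minus the partial sums of $\mathbb E_t\|\xi_t\|^2$, is a martingale. Stop it when the squared norm exceeds $C'+1$. Its increments are $O(\kappa)$ and its total conditional variance is $O(\kappa^2)$. Freedman's inequality bounds it by $O(\kappa\log n)$, which also shows that the stopping does not occur. ∎

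## References

[AP24] A. Agarwala and J. Pennington. High dimensional analysis reveals conservative sharpening and a stochastic edge of stability. arXiv:2404.19261, 2024.

[Azu+21] S. Azulay, E. Moroshko, M. S. Nacson, B. Woodworth, N. Srebro, A. Globerson and D. Soudry. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. ICML, 2021.

[BLLT20] P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.

[Bur73] D. L. Burkholder. Distribution function inequalities for martingales. Annals of Probability, 1973.

[CL23] N. S. Chatterji and P. M. Long. Deep linear networks can benignly overfit when shallow ones do. JMLR, 2023.

[CLB22] N. S. Chatterji, P. M. Long and P. L. Bartlett. The interplay between implicit bias and benign overfitting in two-layer linear networks. JMLR, 2022.

[Coh+21] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.

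[DNL23] A. Damian, E. Nichani and J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.

[Eve+23] M. Even, S. Pesme, S. Gunasekar and N. Flammarion. (S)GD over diagonal linear networks: implicit bias, large stepsizes and edge of stability. NeurIPS, 2023.

[Fre75] D. A. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

[Gar+26] B. García Malaxechebarría, C. Paquette, M. Fazel and D. Drusvyatskiy. High-dimensional limit of SGD for diagonal linear networks. arXiv:2605.17177, 2026.

[HY21] R. Heckel and F. F. Yilmaz. Early stopping in deep networks: double descent and how to eliminate it. ICLR, 2021.

[KL17] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.

[LKK26] F. Liao, A. Kolomvaki and A. Kyrillidis. SGD at the edge of stability: the stochastic sharpness gap. arXiv:2604.21016, 2026.

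[MC24] P. Marion and L. Chizat. Deep linear networks for regression are implicitly regularized towards flat minima. NeurIPS, 2024.

[Nak+20] P. Nakkiran, G. Kaplun, Y. Bansal, T. Yang, B. Barak and I. Sutskever. Deep double descent: where bigger models and more data hurt. ICLR, 2020.

[Paq+21] C. Paquette, K. Lee, F. Pedregosa and E. Paquette. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. COLT, 2021.

[Pin94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

[SL21] C. Stephenson and T. Lee. When and how epochwise double descent happens. arXiv:2108.12006, 2021.

[TB23] A. Tsigler and P. L. Bartlett. Benign overfitting in ridge regression. JMLR, 2023.

[WS23] L. Wu and W. J. Su. The implicit regularization of dynamical stability in stochastic gradient descent. ICML, 2023.

[Xu+26] Y. Xu, P. Beneventano, I. Chuang and L. Ziyin. Does SGD seek flatness or sharpness? An exactly solvable model. arXiv:2602.05065, 2026.

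[YSY25] G. Yoo, M. Song and C. Yun. Understanding sharpness dynamics in NN training with a minimalist example: the effects of dataset difficulty, depth, stochasticity, and more. ICML, 2025.

[Zou+22] D. Zou, J. Wu, V. Braverman, Q. Gu and S. Kakade. Risk bounds of multi-pass SGD for least squares in the interpolation regime. NeurIPS, 2022.
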